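# Static Network Codes for Deterministic Relay Networks with Time-varying Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Médard showed that a multicast connection in a deterministic (ADT) relay network has a *static* solution: one choice of coding coefficients serves every failure pattern under which the connection is feasible. There, the pattern stays fixed while information crosses the network. We ask whether static solutions survive when links have delay and the pattern changes from slot to slot. Throughout, the destinations know the failures, and the source may use a block code.

For memoryless scalar linear relays, the answer is no. For every $k\ge2$, we construct an acyclic wireline unicast network whose first and last hops are independent memoryless erasure channels. Time-varying coefficients reach a fraction $1-1/k$ of its capacity. Fixed coefficients reach at most a fraction $1/k$ over any finite field, and fixed $d\times d$ matrix coefficients at most $d^2/k$.

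We then show that static solutions return if every relay squares its inputs before combining them. Consider any binary ADT network, possibly with cycles, with $N$ destinations and a set $\mathcal F$ of failure patterns. For $q=2^m\ge N(2|\mathcal F|)^L$, a single such memoryless code over $\mathbb F_q$ attains the time-expanded min-cut for every failure sequence of length at most $L$. On longer sequences it loses $O(1/\log q)$ symbols per slot. In the worst case, time-varying memoryless scalar codes lose the same order.

Finally, we allow relays to have memory. One fixed set of binary filters with $L$ taps comes within $O(L^{-1/2})$ of capacity for all i.i.d. failure distributions at once. The implied constants depend on the network.

## I. Introduction

The deterministic model of Avestimehr, Diggavi and Tse [2], known as the ADT model, represents broadcast and interference by linear maps over a finite field. Kim and Médard [1] described this model in the algebraic framework of Koetter and Médard [3], and extended it in two directions. First, they allowed links to fail, and proved that one multicast code withstands every feasible failure pattern in a set $\mathcal F$ when $q>N|\mathcal F|$. Second, they allowed delays and cycles, again with fixed coefficients at the relays.

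The two extensions are treated separately in [1]. When they are combined, a symbol may meet several failure patterns on its way, and a single coefficient acts at many points of the time-expanded network. *Is there still a static solution?*

Earlier achievability results do not settle this. Reference [4] proves that time-invariant codes attain the min-cut when the network is also time-invariant. References [5], [6] find the capacity under random erasures and fading, using fresh random combinations or block codes at the relays. The strongest result we know is that of Haeupler, Kim and Médard [7]. They show that in packet networks, random linear coding attains the time-expanded min-cut with high probability for any given schedule, even with finite buffers. Their coefficients are redrawn at every step.

In this paper, we show that whether a static solution exists depends on the kind of relay.

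1. Static memoryless linear codes of any bounded dimension can lose almost all of the capacity. This happens over every finite field, for one unicast connection, under i.i.d. failures (Theorem 7).
2. Static memoryless codes that include the Frobenius map attain the time-expanded min-cut for all failure sequences of length at most $L$ simultaneously (Theorem 9). The alphabet is exponential in $L$, which is necessary for memoryless linear codes in binary networks (Theorem 12).
3. Static filters with $L$ taps attain the corresponding min-cut for relays with memory, over large fields and for the same sequences (Theorem 13). Under i.i.d. failures, they approach capacity over a fixed field (Corollary 14).

Several ingredients have precedents. In control theory, Murota and Poljak [8], [9] found that time-invariant parameters can give smaller finite-horizon ranks than time-varying ones. Theorem 7 gives an unbounded gap in long-run rate, under memoryless erasures and for matrix coefficients. Reference [10] compares the two kinds of coefficients for three unicast sessions without failures. Sidorenko *et al.* [11] observed that Frobenius-twisted convolutional codes are periodic time-varying codes. Lemma 3 is the network form of that observation, and our contribution is that these special coefficients lose no rank. Lemma 4 is the distinguishability argument of [2]. The random filters of Section VII are a network version of the random Toeplitz codes used on a single channel, for example in [12].

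Section II gives the model, and Section III its algebraic formulation. Section IV defines the min-cut of a failure sequence. We prove the negative result in Section V, construct static solutions in Section VI, and treat relays with memory in Section VII.

## II. Network Model

A network $G=(\mathcal V,\mathcal E)$ has a source $S$, a set of $N$ destinations, and a set $\mathcal R$ of $r$ relays. A node $V$ has input ports $I(V)$ and output ports $O(V)$. The source has only output ports, and the destinations have only input ports. Let $n$ be the total number of relay output ports.

Edges lead from output ports to input ports. Cycles and self-loops are allowed. The network is *wireline* if each port meets exactly one edge.

A *failure pattern* is a set $f\subseteq\mathcal E$. Let $G_f$ be the 0-1 matrix of the surviving edges, with rows indexed by output ports and columns by input ports. We fix a prime $p$ and compute the ranks of its submatrices over $\mathbb F_p$. The usual binary model is $p=2$. Each port carries one symbol per slot from an alphabet $\mathcal A$, which is a finite vector space over $\mathbb F_p$.

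Let $\mathcal F$ be a set of patterns, and let $\mathbf f=(f_1,\dots,f_\ell)\in\mathcal F^\ell$ be a *failure sequence*. In slot $t$, the output ports emit a row vector $X_t$, and the input ports receive
$$Y_t=X_tG_{f_t}.\tag{1}$$
Relays emit zero in slot 1. Their later outputs depend only on what they received in earlier slots, so each hop takes one slot. The destinations know $\mathbf f$, while the source and the relays do not.

A code is *memoryless* if each relay's output in slot $t+1$ is a function of $t$ and its input in slot $t$. We study three kinds of codes. In each, $q$ is a power of $p$ and $e\in O(V)$ for a relay $V$.

A *memoryless linear code of dimension $d$* has $\mathcal A=\mathbb F_q^d$ and $d\times d$ matrix coefficients:
$$X_{t+1}(e)=\sum_{e'\in I(V)}Y_t(e')\,\beta_{(e',e),t}.\tag{2}$$
It is *scalar* if $d=1$, and *static* if the coefficients do not depend on $t$. The static solutions of [1] are static scalar codes.

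A *twisted code* has $\mathcal A=\mathbb F_q$, where $q=s^m$ and $s$ is a power of $p$:
$$X_{t+1}(e)=\sum_{e'\in I(V)}\beta_{(e',e)}\,Y_t(e')^{\,s}.\tag{3}$$
Over $\mathbb F_s$, this is a static memoryless linear code of dimension $m$. For $s=2$, the only new operation is squaring, which in a normal basis rotates the $m$-bit symbol by one position.

A *filter code with $L$ taps* has $\mathcal A=\mathbb F_q$ and, with $Y_t=0$ for $t\le0$,
$$X_t(e)=\sum_{j=1}^{L}\sum_{e'\in I(V)}\beta^{(j)}_{(e',e)}\,Y_{t-j}(e').\tag{4}$$
Twisted codes and filter codes are static by definition.

**Example 1.** Let $p=2$. Take a diamond network with two single-port relays that can also hear each other. Suppose the surviving edges are $S\to V_1,V_2$ in slot 1, then $V_1\leftrightarrow V_2$ in slot 2, and then $V_1,V_2\to T$ in slot 3, where they meet at one port. Suppose this repeats forever.

If $S$ sends $u$, a static scalar code delivers $(\beta_1\beta_2+\beta_2\beta_1)u=0$. Its rate is zero over every $\mathbb F_{2^m}$. The twisted code with $s=2$ delivers
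$$(\beta_1\beta_2^2+\beta_2\beta_1^2)\,u^4=\beta_1\beta_2(\beta_1+\beta_2)\,u^4 .$$
Any two distinct nonzero coefficients in $\mathbb F_4$ therefore give rate $1/3$.

## III. Algebraic Formulation

Fix a code and a destination $T$, which we omit from the notation. The *system map* $M_{\mathbf f}$ takes the symbols sent by $S$ in slots $1,\dots,\ell$ to the symbols received by $T$ in those slots. Define
$$\rho(\mathbf f)=\log_{|\mathcal A|}|\operatorname{Im}M_{\mathbf f}|.$$
For a linear code of dimension $d$, the map is a matrix and $\rho(\mathbf f)=\operatorname{rank}(M_{\mathbf f})/d$.

**Lemma 1.** *For a static code of the form (2), (3) or (4), concatenation of sequences satisfies $\rho(\mathbf{fg})\ge\rho(\mathbf f)+\rho(\mathbf g)$.*

*Proof:* The system maps are additive. By causality, restriction to the slots of $\mathbf f$ maps $\operatorname{Im}M_{\mathbf{fg}}$ onto $\operatorname{Im}M_{\mathbf f}$. The kernel of this restriction contains $\{0\}\times\operatorname{Im}M_{\mathbf g}$, because the source may stay silent during $\mathbf f$. ∎

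The quantity $\rho$ measures what the source can send without knowing $\mathbf f$. Consider $K$ pairs of a destination and a sequence of length $\ell$, each with $\rho\ge\rho_0$. Choose codewords greedily. Each codeword rules out one coset of each of the $K$ kernels, so we obtain at least $|\mathcal A|^{\rho_0}/K$ codewords that are decodable in all $K$ cases. For a scalar code with $K\le q$ and integer $\rho_0$, there is even a linear codebook of dimension $\rho_0$. It can be built one basis vector at a time, since a space over $\mathbb F_q$ is not a union of $q$ proper subspaces.

When the patterns are i.i.d., we define the *rate* of a static code as
$$\lim_{\ell\to\infty}\frac{\mathbb E\,\rho(f_1,\dots,f_\ell)}{\ell}=\sup_\ell\frac{\mathbb E\,\rho(f_1,\dots,f_\ell)}{\ell}.\tag{5}$$
The equality follows from Lemma 1. By Fano's inequality, no block code at the source exceeds (5). Conversely, Lemma 1 and the law of large numbers show that $\rho/\ell$ exceeds any smaller number with probability tending to one. Hence a random codebook achieves any smaller rate.

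The next two lemmas connect time-varying codes to twisted codes. We write $a=(e',e)$ for the index of a coefficient.

**Lemma 2.** *Regard the coefficients $\beta_{a,t}$ of a memoryless scalar code as distinct variables. Then every minor of $M_{\mathbf f}$ is a polynomial over $\mathbb F_p$ of degree at most one in each variable.*

*Proof:* Let $\beta=\beta_{(e',e),t}$. Let the column $u$ express $Y_t(e')$ in terms of the source symbols, and let the row $v$ give the effect of $X_{t+1}(e)$ on $T$. A signal passes through $\beta$ at most once. Thus $M_{\mathbf f}=M_0+\beta uv$, where $M_0$, $u$ and $v$ do not involve $\beta$. Every minor of such a rank-one update is affine in $\beta$. ∎

**Lemma 3.** *Let $\sigma(z)=z^s$, and fix an integer $c$. The change of variables $\tilde X_t=\sigma^{c-t}(X_t)$, $\tilde Y_t=\sigma^{c-t}(Y_t)$ turns the twisted code (3) into the memoryless scalar code with coefficients*
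$$\beta_{a,t}=\sigma^{c-t-1}(\beta_a).$$
*In particular, the two codes have the same $\rho$ on every sequence.*

*Proof:* The map $\sigma$ is an automorphism of $\mathbb F_q$ that fixes the entries of $G_{f_t}$, so (1) is preserved. Applying $\sigma^{c-t-1}$ to (3) gives
$$\tilde X_{t+1}(e)=\sum_{e'}\sigma^{c-t-1}(\beta_{(e',e)})\,\tilde Y_t(e').$$
The change of variables is a bijection on each symbol. ∎

## IV. Definition of Min-cut

When failures change over time, the bottleneck can move, and the cut must be allowed to move with it. For $\Omega,\Omega'\subseteq\mathcal R$, let $G_f[\Omega,\Omega']$ be the submatrix of $G_f$ from the output ports of $\{S\}\cup\Omega$ to the input ports of $\{T\}\cup(\mathcal R\setminus\Omega')$.

**Definition 1.** A *moving cut* is a sequence $\omega=(\Omega_1,\dots,\Omega_{\ell+1})$ of subsets of $\mathcal R$ with $\Omega_1=\emptyset$. Its value is
$$\operatorname{val}(\omega)=\sum_{t=1}^{\ell}\operatorname{rank}G_{f_t}[\Omega_t,\Omega_{t+1}].$$
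We write $\operatorname{mincut}(\mathbf f)$ for the minimum value of a moving cut. We write $\operatorname{mincut}^{\uparrow}(\mathbf f)$ for the minimum over *increasing* cuts, those with $\Omega_1\subseteq\Omega_2\subseteq\cdots$.

These are the min-cuts of the time-expanded network with no relay memory and with unlimited relay memory, respectively. We shall need the inequality
$$\operatorname{mincut}(\mathbf{fg})\le\operatorname{mincut}(\mathbf f)+\operatorname{mincut}(\mathbf g)+n.\tag{6}$$
To see it, join optimal cuts for $\mathbf f$ and $\mathbf g$, replacing the initial empty set of the second by the final set of the first. This adds at most $n$ rows to one matrix.

The following lemma and theorem are standard in substance [2], [4], [7]. We prove them in the form needed later.

**Lemma 4.** *Fix $\mathbf f$. Feed independent uniform source symbols into a random $\mathbb F_q$-linear code with $\mathcal A=\mathbb F_q$. Suppose there are sets $A_1=\emptyset,A_2,\dots,A_{\ell+1}$ of "active" relays with the following properties.*

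1. *$A_t$ is determined by the symbols emitted before slot $t$.*
2. *Given those symbols, the outputs of $\{S\}\cup A_t$ in slot $t$ are jointly uniform, and all other relays emit zero.*
3. *Relays outside $A_{t+1}$ receive zero in slot $t$.*

*If $(A_t)$ always belongs to a family $\mathcal W$ of moving cuts, then*
$$\mathbb E\,q^{-\rho(\mathbf f)}\le\sum_{\omega\in\mathcal W}q^{-\operatorname{val}(\omega)}.$$

*Proof:* The left side is the probability that $T$ receives only zeros. Fix $\omega\in\mathcal W$. Let $E_t$ be the event that $A_t=\Omega_t$ and that $\{T\}\cup(\mathcal R\setminus\Omega_{t+1})$ receives zero in slot $t$. Given the earlier slots, $E_t$ has probability at most $q^{-\operatorname{rank}G_{f_t}[\Omega_t,\Omega_{t+1}]}$. Hence all the $E_t$ occur with probability at most $q^{-\operatorname{val}(\omega)}$. They all occur if $(A_t)=\omega$ and $T$ receives only zeros. Summing over $\omega$ proves the claim. ∎

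**Theorem 5 (Min-cut Max-flow for a Failure Sequence).** *Fix $\mathbf f$.*

1. *Every code, linear or not, has $\rho(\mathbf f)\le\operatorname{mincut}^{\uparrow}(\mathbf f)$. Every memoryless code has $\rho(\mathbf f)\le\operatorname{mincut}(\mathbf f)$.*
2. *With distinct variables $\beta_{a,t}$ as in Lemma 2, the matrix $M_{\mathbf f}$ has rank $\operatorname{mincut}(\mathbf f)$.*

*Proof:* Fix a moving cut $\omega$. Let $w_t$ be the output of $\{S\}\cup\Omega_t$ in slot $t$, multiplied by $G_{f_t}[\Omega_t,\Omega_{t+1}]$. The tuple $(w_1,\dots,w_\ell)$ takes at most $|\mathcal A|^{\operatorname{val}(\omega)}$ values.

Suppose $w_1,\dots,w_{t-1}$ determine the slot-$t$ outputs of the relays outside $\Omega_t$, as is true for $t=1$. Together with $w_t$, they determine the slot-$t$ inputs of $T$ and of the relays outside $\Omega_{t+1}$. For a memoryless code, this determines the next outputs of those relays. For an increasing cut, those relays lie outside all earlier sets, so all their earlier inputs are determined too, and the same conclusion holds for any code. By induction, the tuple determines everything that $T$ receives. This proves 1).

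For 2), choose all $\beta_{a,t}$ independently and uniformly in $\mathbb F_q$. Let $A_{t+1}$ be the set of relays that receive a nonzero vector in slot $t$. A nonzero vector times a fresh uniform matrix is uniform, so Lemma 4 gives
$$\mathbb E\,q^{-\rho(\mathbf f)}\le2^{r\ell}q^{-\operatorname{mincut}(\mathbf f)}.$$
For $q>2^{r\ell}$, some choice therefore has rank at least $\operatorname{mincut}(\mathbf f)$. By 1), all larger minors vanish over every $\mathbb F_q$, so they are zero polynomials. ∎

For i.i.d. patterns with distribution $\pi$, the capacity from $S$ to $T$ with unrestricted relays is
$$C_\pi=\min_{\Omega\subseteq\mathcal R}\ \sum_{f}\pi_f\operatorname{rank}G_f[\Omega,\Omega].\tag{7}$$
This formula is known [2], [6], and it also follows from Theorem 5 and Corollary 14. The time-average min-cut of [1] takes the minimum before the average. It is a lower bound on (7), and can be strictly smaller.

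## V. Limits of Static Linear Codes

Example 1 relies on a cycle, interference, characteristic two and a periodic schedule. In this section, we obtain an arbitrarily large loss with none of these.

A *bundle* with delay set $J$ joins two relays by separate paths, one path of $j+1$ edges for each $j\in J$. For integers $h,\lambda\ge2$, let $G(h,\lambda)$ be the wireline chain
$$S\Rightarrow U_1\overset{J_1}{\rightsquigarrow}U_1'\to U_2\overset{J_2}{\rightsquigarrow}U_2'\to U_3\overset{J_3}{\rightsquigarrow}U_3'\to U_4\overset{J_4}{\rightsquigarrow}U_4'\Rightarrow T.$$
Each double arrow is a hop of $h$ parallel edges. Each plain arrow is a single edge, which we call a *bridge*. The four bundles have delay sets
$$J_1=\{0,h,\dots,(h-1)h\},\qquad J_3=\{0,h,\dots,(\lambda-1)h\},$$
$$J_2=J_4=\{0,1,\dots,h-1\}.$$

Assume that only the first and last hops fail, each as a whole. A slot is an *entry* if the first hop is up, and an *exit* if the last hop is up.

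Suppose a symbol is sent in slot $t$ and takes the paths $j_1,\dots,j_4$. It crosses the three bridges in slots
$$t+2+j_1,\qquad t+4+j_1+j_2,\qquad t+6+j_1+j_2+j_3,\tag{8}$$
and the last hop in slot $t'=t+8+j_1+j_2+j_3+j_4$. We call $\Delta=t'-t-8$ the *lag* of the pair $(t,t')$. Only lags with $0\le\Delta<h^2+\lambda h$ can carry a signal.

**Lemma 6.** *The following hold in $G(h,\lambda)$.*

1. *For a static memoryless linear code of dimension $d$, the block of $M_{\mathbf f}$ from an entry $t$ to an exit $t'$ has rank at most $2d^3$.*
2. *Suppose $\mathbf f$ contains $b$ entry-exit pairs with lags in $[h^2,\lambda h)$. Suppose their entries are at least $h^2$ slots apart, and so are their exits. Then $\operatorname{mincut}(\mathbf f)\ge bh$.*

*Proof:* 1) Let $P_j$ be the $hd\times d$ transfer matrix from $S$ to the first bridge along path $j\in J_1$. Let $Q_j$ and $R_j$ be the $d\times d$ matrices between successive bridges along $j\in J_2$ and $j\in J_3$. Let $W_j$ be the $d\times hd$ matrix from the third bridge to $T$ along $j\in J_4$. Each is zero when its index is outside the delay set. Since the code is static, none depends on time, and the block equals
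$$\sum_{j_1+j_2+j_3+j_4=\Delta}P_{j_1}Q_{j_2}R_{j_3}W_{j_4}.$$

In a nonzero term, $c=j_2+j_4$ is congruent to $\Delta$ modulo $h$ and lies in $[0,2h-2]$. Thus $c$ takes at most two values. Fix one, and expand $Q_j=\sum_{x,y}Q_j[x,y]E_{xy}$ in matrix units. The terms with this value of $c$ sum to
$$\sum_{x,y=1}^{d}\Big(\sum_{j_1}P_{j_1}E_{xy}R_{\Delta-c-j_1}\Big)\Big(\sum_{j_2}Q_{j_2}[x,y]\,W_{c-j_2}\Big).\tag{9}$$
Each of the $d^2$ summands is an $hd\times d$ matrix times a $d\times hd$ matrix, and so has rank at most $d$.

2) For each pair $(t,t')$, we route $h$ symbols. Symbol $i\in\{0,\dots,h-1\}$ uses the $i$-th edge of the first and last hops, and takes $j_1=ih$ and $j_4=i$. The remaining delay $\Delta-i(h+1)$ lies in $[0,\lambda h)$. Hence it equals $j_2+j_3$ for some $j_2\in J_2$ and $j_3\in J_3$.

By (8), this symbol crosses the bridges in slots
$$t+2+ih,\qquad t+4+ih+j_2,\qquad t'-2-i.$$
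Since $0\le j_2<h$, different symbols of one pair cross each bridge in different slots. The spacing assumption gives the same for symbols of different pairs. Two symbols that shared a bundle edge in some slot would also share an adjacent bridge in some slot. Thus no two routes collide.

These routes define a time-varying memoryless code with $\rho(\mathbf f)=bh$. The claim follows from Theorem 5. ∎

**Theorem 7 (Static Linear Codes under Random Erasures).** *For every integer $k\ge2$, there is an acyclic wireline unicast network with the following properties, for every $p$. Only its first and last hops fail, each as a whole, independently of each other and over time. Its capacity $C$ is positive, and*

1. *$\liminf_{\ell\to\infty}\mathbb E\operatorname{mincut}(f_1,\dots,f_\ell)/\ell>(1-1/k)\,C$;*
2. *every static memoryless linear code of dimension $d$, over any finite field, has rate at most $(d^2/k)\,C$.*

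*Proof:* Set
$$h=8k^3,\qquad \epsilon=h^{-3},\qquad B=k^2/\epsilon,\qquad \lambda=3B/h.$$
Take $G(h,\lambda)$, and let each of the two hops be up with probability $\epsilon$. Every cut contains one of these hops or an edge that never fails. Since $h\epsilon<1$, equation (7) gives $C=h\epsilon$.

We prove 2) first. Fewer than $h^2+3B\le4B$ lags carry a signal. Hence the expected number of nonzero blocks of $M_{\mathbf f}$ is at most $4B\epsilon^2\ell$. By Lemma 6, each block contributes at most $2d^2$ to $\rho$. The rate is therefore at most
$$8d^2B\epsilon^2=8d^2k^2\epsilon=(d^2/k)\,C.$$

For 1), divide time into frames of $B$ slots. We pair entries in frame $i$ with exits in frame $i+2$. Every such pair has lag in $[B-7,\,3B-9]\subseteq[h^2,\lambda h)$.

Let $Z$ and $Z'$ be the numbers of these entries and exits. They are independent, with mean $k^2$ and variance at most $k^2$. Thus
$$\mathbb E\min(Z,Z')=k^2-\tfrac12\mathbb E|Z-Z'|\ge k^2-k/\sqrt2 .$$

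Before pairing, discard each entry that has another entry among the preceding $h^2$ slots, and do the same for exits. On average, this removes at most $B\epsilon\cdot h^2\epsilon=k^2/h$ slots of each kind per frame. The remaining pairs satisfy the spacing condition of Lemma 6. The limit inferior in 1) is therefore at least
$$\frac hB\Big(k^2-\frac k{\sqrt2}-\frac{2k^2}h\Big)=\Big(1-\frac1{\sqrt2\,k}-\frac1{4k^3}\Big)C>\Big(1-\frac1k\Big)C.\qquad∎$$

The obstruction is commutativity. If all coefficient matrices commute, as for codes built from circular shifts, then $Q_{j_2}$ can be moved past $R_{j_3}$ without the expansion in (9). The rate is then at most $C/k$ in every dimension.

In Theorem 7, the edges of a hop fail together and are up only rarely. For independent edge failures, we prove the weaker statement that the gap is positive.

**Corollary 8 (Independent Edge Erasures).** *Let every edge of $G(3,4)$ fail independently in every slot, with a fixed probability in $(0,1)$. Then there is $\theta>0$ such that every static memoryless scalar code, over any finite field, has rate at most $\liminf_\ell\mathbb E\operatorname{mincut}(f_1,\dots,f_\ell)/\ell-\theta$.*

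*Proof:* Let $\mathbf g$ have length 18, with the first hop up only in slot 1, the last hop up only in slot 18, and no other failures. The lag is 9, so Lemma 6 gives $\rho(\mathbf g)\le2$ and $\operatorname{mincut}(\mathbf g)\ge3$.

A slot in which all edges fail resets every relay. Hence $M_{\mathbf f}$ is block diagonal over the stretches between such slots. Both $\rho$ and, by Theorem 5, the min-cut are sums over these stretches. Each occurrence of $(\mathcal E,\mathbf g,\mathcal E)$ adds at least one to their difference. Take $\theta$ to be the probability of this word. ∎

## VI. Static Solutions for Time-varying Failures

A static scalar code sets $\beta_{a,t}=\beta_a$ for all $t$. This substitution can merge distinct monomials of a minor and cancel them. A twisted code instead performs a Kronecker substitution, which keeps them apart.

### A. Achieving the Min-cut

**Theorem 9 (Static Solution for Time-varying Failures).** *Consider any network with $N$ destinations and pattern set $\mathcal F$. Let $L\ge2$, and let $q=s^m$ satisfy*
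$$q\ge4N|\mathcal F|^L s^{L-2}.\tag{10}$$
*Then there is a twisted code over $\mathbb F_q$ such that, for every destination and every $\mathbf f\in\mathcal F^\ell$,*

1. *$\rho(\mathbf f)=\operatorname{mincut}(\mathbf f)$ if $\ell\le L$;*
2. *$\rho(\mathbf f)\ge\operatorname{mincut}(\mathbf f)-n\ell/L$ for every $\ell$.*

*For $s=2$, condition (10) reads $q\ge N(2|\mathcal F|)^L$.*

*Proof:* Fix a destination and a sequence $\mathbf f$ of length $\ell\le L$. By Theorem 5, the matrix $M_{\mathbf f}$ in the variables $\beta_{a,t}$, $1\le t\le\ell-1$, has a nonzero minor $\Phi$ of order $\operatorname{mincut}(\mathbf f)$. A minor of order zero is taken to be 1. Let $\Psi$ be obtained from $\Phi$ by substituting
$$\beta_{a,t}=\beta_a^{\,s^{\ell-t-1}}.$$
By Lemma 3 with $c=\ell$, the twisted code attains $\operatorname{mincut}(\mathbf f)$ whenever $\Psi(\beta)\ne0$.

By Lemma 2, each monomial of $\Phi$ has the form $\prod_a\prod_{t\in I_a}\beta_{a,t}$ for some sets of slots $I_a$. The substitution sends it to
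$$\prod_a\beta_a^{\,\sum_{t\in I_a}s^{\ell-t-1}}.$$
The base-$s$ digits of these exponents determine the sets $I_a$. Distinct monomials therefore remain distinct, and $\Psi$ is a nonzero polynomial.

For $\ell=1$, the polynomial $\Psi$ is constant. For $\ell\ge2$, its degree in each variable is at most $1+s+\dots+s^{\ell-2}<2s^{\ell-2}$.

Now multiply the polynomials $\Psi$ over all destinations and all sequences of length at most $L$. The product is nonzero, and its degree in each variable is less than
$$N|\mathcal F|^L\sum_{\ell=2}^L2s^{\ell-2}<4N|\mathcal F|^Ls^{L-2}\le q.$$
Hence it is nonzero at some point with coordinates in $\mathbb F_q$. This proves 1).

For 2), split $\mathbf f$ into $b=\lceil\ell/L\rceil$ pieces of length at most $L$. Lemma 1, part 1) and inequality (6) give $\rho(\mathbf f)\ge\operatorname{mincut}(\mathbf f)-n(b-1)$. Finally, $b-1\le\ell/L$. ∎

By Theorem 5, this one code is as good on each sequence of length at most $L$ as any memoryless code, including a nonlinear code designed for that sequence.

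The source need not know the sequence either. Fix $\ell\le L$ and an integer $R$. Since $N|\mathcal F|^\ell\le q$, Lemma 3 and the codebook construction of Section III give one encoder that delivers $R$ symbols to each destination whenever its min-cut is at least $R$.

Two choices of parameters are of interest. With $s=2$ and the largest $L$ allowed by (10), the loss per slot is at most
$$\frac{n}{\lfloor\log(q/N)/\log(2|\mathcal F|)\rfloor}=O\Big(\frac1{\log q}\Big).$$
With $m=L-1$ and $s\ge4N|\mathcal F|^L$, we obtain a static linear code of dimension $m$ that loses at most $n/(m+1)$ symbols per slot.

**Corollary 10 (Random Twisted Coding).** *Let $s=2$, and draw the $\eta$ coefficients of a twisted code once, independently and uniformly from $\mathbb F_q$. For any given sequence of length $L\ge2$, all destinations attain their min-cuts with probability at least $1-N\eta2^{L-1}/q$.*

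*Proof:* The product of the $N$ polynomials $\Psi$ is nonzero and has total degree at most $N\eta2^{L-1}$. Apply the Schwartz–Zippel lemma. ∎

**Corollary 11 (Separation for Unicast).** *In the network of Theorem 7, for all large $m$, a twisted code over $\mathbb F_{2^m}$ has rate above $(1-1/k)C$. So does a periodically time-varying memoryless scalar code. Neither uses knowledge of the failures at the relays.*

*Proof:* The inequality in part 1) of Theorem 7 is strict, so Theorem 9 with $L$ large gives the twisted code. Lemma 3 converts it into a scalar code of period $m$. ∎

### B. Necessity of a Large Alphabet

The alphabet in Theorem 9 grows exponentially with $L$. We show that time-varying coefficients would not avoid this.

**Theorem 12 (Lower Bound on the Alphabet).** *Let $p=2$. There is a unicast network with two relays and four failure patterns such that the following hold whenever $|\mathcal A|=2^m$.*

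1. *Every memoryless linear code of any dimension, static or not, has $\rho(\mathbf f)<\operatorname{mincut}(\mathbf f)$ for some $\mathbf f$ of length $m+3$.*
2. *Every memoryless scalar code, static or not, has arbitrarily long sequences with $\rho(\mathbf f)=0$ and $\operatorname{mincut}(\mathbf f)\ge\ell/(m+3)$. So does every twisted code.*

*Proof:* Take single-port relays $V_1,V_2$, a self-loop at each, and edges $S\to V_1\to V_2\to T$. For a nonempty set $J\subseteq\{2,\dots,m+2\}$, define a sequence $\mathbf f_J$ as follows.

- In slot 1, only $S\to V_1$ is up.
- In slots $2,\dots,m+2$, both loops are up. The edge $V_1\to V_2$ is up exactly in the slots of $J$, and the other edges are down.
- In slot $m+3$, only $V_2\to T$ is up.

One symbol can be routed across in slot $\min J$, so $\operatorname{mincut}(\mathbf f_J)\ge1$.

Fix a memoryless linear code, and let $u$ be the first source symbol. The destination receives $\sum_{t\in J}\phi_t(u)$, where the additive maps $\phi_t:\mathcal A\to\mathcal A$ do not depend on $J$. Fix $u\ne0$. The $m+1$ vectors $\phi_t(u)$ are dependent over $\mathbb F_2$, so the sum vanishes for some nonempty $J$. For this $J$ we have $\rho(\mathbf f_J)<1$, which proves 1).

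For scalar codes, and by Lemma 3 for twisted codes, $\rho$ is an integer. Hence $\rho(\mathbf f_J)=0$. Both relays receive zero in slot $m+3$, so the argument can be repeated on each following window of $m+3$ slots. One symbol can be routed in each window, which proves 2). ∎

## VII. Network with Memory

We now let relays store past inputs. The benchmark rises to $\operatorname{mincut}^{\uparrow}$, and ordinary time-invariant filters meet it.

**Theorem 13 (Static Filters).** *Consider any network, and draw the coefficients of a filter code with $L$ taps independently and uniformly from $\mathbb F_q$. For every destination and every $\mathbf f$ of length $\ell\le L$,*
$$\mathbb E\,q^{\operatorname{mincut}^{\uparrow}(\mathbf f)-\rho(\mathbf f)}\le(\ell+1)^r.\tag{11}$$
*If $q\ge N|\mathcal F|^L(L+1)^{r+1}$, then one such code has $\rho(\mathbf f)=\operatorname{mincut}^{\uparrow}(\mathbf f)$ for all destinations and all sequences of length at most $L$.*

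*Proof:* Collect the $j$-th taps of relay $V$ into a matrix $B_{V,j}$, and feed in independent uniform source symbols. Let $\tau_V$ be the first slot in which $V$ receives a nonzero vector, with $\tau_V=\infty$ if there is none. Put $A_t=\{V:\tau_V<t\}$. Relays outside $A_t$ emit zero in slot $t$, while $V\in A_t$ emits
$$Y_{\tau_V}(V)\,B_{V,\,t-\tau_V}+\sum_{1\le j<t-\tau_V}Y_{t-j}(V)\,B_{V,j}.\tag{12}$$

We expose the randomness slot by slot. In slot $t$, expose the source symbols of that slot and the matrix $B_{V,t-\tau_V}$ for each $V\in A_t$. By induction on (12), everything emitted before slot $t$ is determined by what was exposed before slot $t$. The same information determines the sum in (12), and determines which matrices are exposed next.

Those matrices have not been exposed before, so they are independent and uniform. Since $Y_{\tau_V}(V)\ne0$, the outputs of $S$ and of the active relays are jointly uniform. Thus Lemma 4 applies, with $\mathcal W$ the family of increasing cuts.

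In an increasing cut, each relay joins at one of $\ell$ times or never. Hence $|\mathcal W|=(\ell+1)^r$, which gives (11).

By Markov's inequality, $\rho(\mathbf f)<\operatorname{mincut}^{\uparrow}(\mathbf f)$ has probability at most $(L+1)^r/q$. A union bound over at most $NL|\mathcal F|^L$ cases, together with Theorem 5, proves the last statement. ∎

**Corollary 14 (Static Filters under Random Erasures).** *Fix a network and any power $q$ of $p$; for a binary network we may take $q=2$. For every $L$, there is one filter code with $L$ taps that has the following property. For every destination and every i.i.d. failure distribution $\pi$, its rate is at least $C_\pi-\kappa/\sqrt L$. The constant $\kappa$ depends only on the network.*

*Proof:* Let $\mathcal F$ be the set of all patterns. Let $\nu$ be the distribution on $\mathcal F^L$ that picks a type (an empirical distribution) uniformly, and then a uniform sequence of that type. There are at most $(L+1)^{|\mathcal F|}$ types. Hence $\pi^L(\mathbf f)\le(L+1)^{|\mathcal F|}\nu(\mathbf f)$ for all $\pi$ and $\mathbf f$.

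By (11), some code satisfies
$$\sum_T\mathbb E_\nu\,q^{\operatorname{mincut}^{\uparrow}(\mathbf f)-\rho(\mathbf f)}\le N(L+1)^r.$$
For this code, every destination and every $\pi$, Jensen's inequality gives
$$\mathbb E_\pi\big[\operatorname{mincut}^{\uparrow}(\mathbf f)-\rho(\mathbf f)\big]\le\log_q\big(N(L+1)^{r+|\mathcal F|}\big).\tag{13}$$

It remains to bound the expected min-cut. Let $\xi_t(\Omega)$ be $\operatorname{rank}G_{f_t}[\Omega,\Omega]$ minus its mean, and put
$$\Xi=\max_{\Omega}\max_{t\le L}|\xi_1(\Omega)+\dots+\xi_t(\Omega)|.$$
For each of the $2^r$ sets $\Omega$, the terms are independent, centered and bounded by the number of ports. Doob's maximal inequality gives $\mathbb E\,\Xi=O(\sqrt L)$, uniformly in $\pi$.

An increasing cut has $\Omega_t\ne\Omega_{t+1}$ in at most $r$ slots. The other slots form at most $r+1$ intervals, on each of which the cut is constant. An interval of length $i$ contributes at least $iC_\pi-2\Xi$ to the value. Therefore
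$$\operatorname{mincut}^{\uparrow}(\mathbf f)\ge(L-r)C_\pi-2(r+1)\Xi .$$
With (13), this gives $\mathbb E_\pi\,\rho(f_1,\dots,f_L)\ge LC_\pi-O(\sqrt L)$. The claim follows from (5). ∎

## VIII. Conclusions

The static solution theorem of [1] does not extend, for memoryless scalar codes, to failures that change while symbols are in transit. Such codes can lose an arbitrarily large fraction of the capacity over every finite field, and so can static memoryless linear codes of any fixed dimension. Static relays suffice once they are given either the Frobenius map or memory. Over a large enough alphabet, each attains the corresponding min-cut on all failure sequences up to a prescribed length.

Two questions remain open. We do not know whether the ratio in Theorem 7 can be unbounded when all edges fail independently. We also do not know whether each fixed network has a finite dimension $d$ for which static $d\times d$ coefficients with indeterminate entries attain the min-cut on sequences of every length.
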